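# The Local Solution Set of the Minimum Sum-of-Squares Clustering Problem: Structure, Size, and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuong, Yao and Yen characterized the local solutions of the minimum sum-of-squares clustering problem that have pairwise distinct centroids. We characterize all the local solutions, for arbitrary data, and estimate how many there can be. For $m$ points on the line and a fixed number $k$ of clusters, the largest number of strict local solutions has order $m^{k/2}$ if $k$ is even, $m\log m$ if $k=3$, and $m^{(k-1)/2}$ up to logarithmic factors if $k$ is odd. The classical bound has order $m^{k-1}$. In $\mathbb R^n$, with $k\le 2^{n/2}$, the largest number is $m^{n(k-1)+O(\min\{n,k\})}$. Finally, we prove that the local solution map has the Aubin property if and only if no point carries two centroids and three data points at once.

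**Keywords:** $k$-means · strict local solution · Voronoi partition · Aubin property

## 1 Introduction

In the *minimum sum-of-squares clustering problem* (the MSSC problem), one places $k$ centroids in $\mathbb R^n$ so as to minimize the mean squared distance from $m$ data points to their nearest centroids. The methods used in practice are local, so it is important to understand the local solution set.

Building on a necessary condition of Ordin and Bagirov [6], Cuong, Yao and Yen [2, Theorems 3 and 4] characterized the *nontrivial* local solutions, that is, those whose centroids are pairwise distinct. For pairwise distinct data they also proved that the global solution set is finite, and that the local solution map has the Aubin property at each nontrivial local solution [2, Theorems 1 and 7]. Li, Metel and Takeda [4] obtained related optimality conditions in the assignment variables, for Bregman divergences. Their necessary condition also assumes distinct centroids.

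These results do not say how large the local solution set is. The best published bound that we know is that of Inaba, Katoh and Imai [3], who count all the Voronoi partitions of the data. It ignores the requirement that each centroid be the barycenter of its cluster. In the other direction, Silva-Sánchez and Lederman [7] showed that almost all partitions can be fixed points of the $k$-means algorithm, in a regime where the dimension grows with $m$.

Our first aim is to remove the nontriviality assumption from the characterization in [2]. A short argument describes every local solution and gives an exact formula for the objective function around it. It also reduces the whole local solution set to the strict local solutions.

Our second and principal aim is to count the strict local solutions. On the line, the barycenter condition lowers the exponent of $m$ from $k-1$ to exactly $\lfloor k/2\rfloor$. We find the precise order of growth for every even $k$ and for $k=3$, and we show that a logarithmic factor is unavoidable for odd $k\geq 3$. In higher dimensions the situation is different. For $k$ up to an exponential function of $n$, two constructions come within $O(\min\{n,k\})$ of the exponent for Voronoi partitions.

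Our third aim is to decide exactly when the local solution map has the Aubin property. In particular, either one of the two distinctness assumptions in [2, Theorem 7] turns out to be sufficient by itself.

Section 2 contains the characterization. Sections 3 and 4 count the local solutions on the line and in higher dimensions. Section 5 deals with stability.

## 2 Characterization of All the Local Solutions

Put $I=\{1,\dots,m\}$ and $J=\{1,\dots,k\}$, where $k\le m$. Let $a^1,\dots,a^m\in\mathbb R^n$ be data points, not necessarily distinct. The MSSC problem is

$$\min\Big\{f(x):=\frac1m\sum_{i\in I}\min_{j\in J}\|a^i-x^j\|^2\ \Big|\ x=(x^1,\dots,x^k)\in\mathbb R^{n\times k}\Big\}.\tag{1}$$

Systems of points are measured in the norm $\|x\|_\infty=\max_j\|x^j\|$. Define

$$J_i(x)=\{j\in J\mid \|a^i-x^j\|=\min_{l\in J}\|a^i-x^l\|\},\qquad I_j(x)=\{i\in I\mid j\in J_i(x)\}.$$

As in [2], the component $x^j$ is called *attractive* if $I_j(x)\ne\emptyset$.

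**Theorem 1** (Necessary and sufficient conditions for local optimality). *A vector $x$ is a local solution of (1) if and only if the following conditions hold.*

**(T)** *If $|J_i(x)|\ge2$, then $x^j=a^i$ for all $j\in J_i(x)$.*

**(B)** *Each attractive component $x^j$ is the barycenter of the points $a^i$, $i\in I_j(x)$.*

*In that case, for all $y$ near $x$,*

$$f(y)=f(x)+\frac1m\sum_{i\in I}\ \min_{j\in J_i(x)}\|y^j-x^j\|^2.\tag{2}$$

*Proof.* Let $x$ be a local solution, and choose any $\pi(i)\in J_i(x)$ for each $i\in I$. The smooth function $y\mapsto\frac1m\sum_i\|a^i-y^{\pi(i)}\|^2$ majorizes $f$ and agrees with $f$ at $x$. So it has a local minimum at $x$, and

$$\sum_{i:\ \pi(i)=j}(a^i-x^j)=0\qquad(j\in J).$$

Choosing $\pi(i)=j$ for all $i\in I_j(x)$ gives (B). Comparing two choices that differ at a single index $i$ gives (T).

Conversely, assume (T) and (B). For $y$ near $x$ one has $J_i(y)\subset J_i(x)$ for all $i$. By (T), an index $i$ with $|J_i(x)|\ge2$ contributes $0$ to $mf(x)$ and $\min_{j\in J_i(x)}\|y^j-x^j\|^2$ to $mf(y)$.

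If $J_i(x)=\{j\}$, then no other component equals $x^j$. Hence (T) yields $J_p(x)=\{j\}$ for all $p\in I_j(x)$. By (B),

$$\sum_{p\in I_j(x)}\|a^p-y^j\|^2=\sum_{p\in I_j(x)}\big(\|a^p-x^j\|^2+\|y^j-x^j\|^2\big).$$

Adding these contributions gives (2), which implies local optimality. $\square$

**Example 1.** For the data $0,1,10$ on the line and $k=3$, the vector $(\frac12,10,10)$ is a local solution that is not global. It is not covered by [2, Theorems 3 and 4].

A local solution $x$ is *strict* if $f(y)>f(x)$ for all $y\ne x$ near $x$. By (2), this happens exactly when each component is the unique nearest centroid of some data point. So Theorem 1 has the following consequence.

**Corollary 1.** *A vector $x$ is a strict local solution if and only if the data can be partitioned into $k$ nonempty clusters such that $x^j$ is the barycenter of the $j$-th cluster and every point is strictly closer to its own centroid than to the others.*

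**Remark 1.** The distinct attractive components of any local solution form a strict local solution with at most $k$ centroids and the same objective value. Each remaining component either attracts no point or repeats a centroid whose cluster has zero variance. Conversely, adding components of these two kinds preserves local optimality. Thus the strict local solutions with at most $k$ centroids determine the whole local solution set.

**Definition 1.** Let $\Lambda(m,n,k)$ be the largest number of strict local solutions of (1), counted up to permutations of the components, over all sets of $m$ pairwise distinct points in $\mathbb R^n$.

For such data the global solution set is finite [2, Theorem 1]. Hence the global solutions are strict, and $\Lambda$ bounds their number too.

Clearly $\Lambda(m,n,1)=1$. Placing two data sets far apart and applying Corollary 1 gives

$$\Lambda(m_1+m_2,n,k_1+k_2)\ge\Lambda(m_1,n,k_1)\,\Lambda(m_2,n,k_2).\tag{3}$$

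In the next two sections, $n$ and $k\ge2$ are fixed and $m$ is sufficiently large. The letters $c$ and $C$ denote positive constants independent of $m$.

## 3 The Number of Local Solutions on the Line

Let $a_1\le\dots\le a_m$ be real numbers, and let $x_1<\dots<x_k$ be a strict local solution. Its $j$-th cluster consists of the points $a_i$ with $b_{j-1}<i\le b_j$, where $0=b_0<\dots<b_k=m$. The *cuts* $b_j$ determine the solution. Put

$$s_j=b_j-b_{j-1},\qquad \sigma_j=2^{\lfloor\log_2s_j\rfloor},\qquad d_j=x_{j+1}-x_j,\qquad \mu_j=\tfrac12(x_j+x_{j+1}).$$

No data point equals $\mu_j$, and $b_j$ is the number of data points below $\mu_j$.

The next lemma shows that two consecutive cuts can be encoded at about the cost of one.

**Lemma 1.** *Fix $1\le j\le k-2$ and consider the strict local solutions with prescribed values of $b_{j-1}$ and $\sigma_j$. One can assign to each of them one of at most $240m$ codes so that:*

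(a) *two solutions with the same code have the same $b_{j+1}$;*

(b) *two solutions with the same code and the same $b_{j+2}$ have the same $b_j$.*

*Proof.* The first $\sigma_j$ points of cluster $j$ are the same in all the solutions considered. Translate the line so that their mean is $0$. Then $x_j\ge0$. Since the deviations from $x_j$ sum to zero over cluster $j$,

$$\sigma_jx_j=\sum_{b_{j-1}+\sigma_j<i\le b_j}(a_i-x_j)\le\sigma_j\,\frac{d_j}2 .$$

Consequently,

$$d_j/2\le\mu_j\le d_j,\qquad d_j\le x_{j+1}\le 3d_j/2.\tag{4}$$

Let $D$ be the integer power of $2$ with $D\le d_j<2D$, and let $N_D$ be the number of data points in $[D/2,6D]$. By (4), the points of cluster $j+1$ exceed $D/2$ and their mean is less than $3D$. At least half of them are therefore at most $6D$. Also, a data point lies in $[D/2,6D]$ for at most four powers $D$ of $2$. Thus

$$s_{j+1}\le2N_D,\qquad \sum_DN_D\le4m.\tag{5}$$

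Put $h=j$ if $d_j\le d_{j+1}$, and $h=j+1$ otherwise. In both cases (4) gives $\mu_h\in[D/2,4D]$. Define the code of the solution to be

$$\big(D,\ h,\ b_h,\ \lfloor 8N_D\mu_h/D\rfloor\big).$$

For fixed $D$ and $h$, the last two entries are nondecreasing integer-valued functions of $\mu_h$. They increase in total by at most $N_D$ and $28N_D$, respectively. So together they take at most $30N_D$ values. By (5), there are at most $240m$ codes.

Let $x$ and $x'$ have the same code. Then $|\mu_h-\mu_h'|<D/(8N_D)$.

Suppose first that $h=j$. Then $b_j=b_j'$ and $x_j=x_j'$, so

$$|x_{j+1}-x'_{j+1}|<\frac D{4N_D}.\tag{6}$$

If $b_{j+1}<b'_{j+1}$, cluster $j+1$ of $x'$ is obtained from that of $x$ by adding points larger than $\mu_{j+1}\ge x_{j+1}+D/2$. Hence

$$x'_{j+1}-x_{j+1}>\frac D{2s'_{j+1}}\ge\frac D{4N_D},$$

contrary to (6). By symmetry, $b_{j+1}=b'_{j+1}$. This proves (a) and (b) for $h=j$.

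Suppose now that $h=j+1$. Then (a) is immediate. If $b_{j+2}=b'_{j+2}$, then $x_{j+2}=x'_{j+2}$, and (6) holds again. If $b_j'<b_j$, cluster $j+1$ of $x'$ is obtained from that of $x$ by adding points smaller than $\mu_j\le x_{j+1}-D/2$. This contradicts (6) in the same way, and (b) follows. $\square$

The lower bounds use the decreasing sequence $\lambda_i=\sqrt i-\sqrt{i-1}$. It satisfies

$$\sum_{i\le s}\lambda_i=\sqrt s,\qquad 2\sqrt s\,\lambda_s-1=\lambda_s^2,\qquad 1-2\sqrt s\,\lambda_{s+1}=\lambda_{s+1}^2,\qquad\lambda_s^2\ge\frac1{4s}.\tag{7}$$

**Theorem 2** (Number of local solutions on the line). *If $k$ is even, then*

$$c\,m^{k/2}\le\Lambda(m,1,k)\le C\,m^{k/2}.$$

*If $k\ge3$ is odd, then*

$$c\,m^{(k-1)/2}\log m\le\Lambda(m,1,k)\le C\,(m\log m)^{(k-1)/2}.$$

*The upper bounds remain valid when data points are repeated.*

*Proof.* a) *Upper bound for odd $k$.* For $j=1,3,\dots,k-2$ in turn, record $\sigma_j$ and the code from Lemma 1. By part (a) of the lemma, the earlier records determine $b_{j-1}$. So each step has at most $240m(1+\log_2m)$ outcomes.

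The complete record determines all the cuts of even index. Starting from $b_k=m$, part (b) then determines $b_{k-2},b_{k-4},\dots,b_1$. Hence different solutions have different records, and the bound follows.

b) *Upper bound for even $k$.* Reflecting the line replaces a cluster index $p$ by $k+1-p$, which has the opposite parity. So it suffices to count the solutions in which a smallest cluster has an odd index $p$. Fix $p$, and fix the integer $r\ge0$ with $m2^{-r-1}<s_p\le m2^{-r}$. Each $\sigma_j$ now has at most $r+2$ possible values.

Record $\sigma_j$ and the code for $j=1,3,\dots,p-2$. This determines $b_{p-1}$. Next record $s_p$, which determines $b_p$. Then record $\sigma_j$ and the code for $j=p+1,p+3,\dots,k-2$. Part (b) of the lemma recovers the missing cuts, going backwards from $b_p$ and from $b_k$. The number of solutions with the given $p$ is therefore at most

$$\sum_{r\ge0}m2^{-r}\big(240m(r+2)\big)^{(k-2)/2}\le Cm^{k/2}.$$

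c) *Lower bound for $k=2$.* Let $R(t)=\sqrt{t(m-t)}$ and $a_i=R(i-1)-R(i)$. This is a discrete form of Student's $t_2$ distribution, for which every cut point is the midpoint of the two conditional means (cf. [5]).

Since $R$ is strictly concave, the $a_i$ are strictly increasing. Cutting after the $i$-th point gives the barycenters $-R(i)/i$ and $R(i)/(m-i)$. Their midpoint is $-R'(i)$, which lies strictly between $a_i$ and $a_{i+1}$. By Corollary 1, all $m-1$ cuts give strict local solutions.

d) *Lower bound for $k=3$.* Take the points $\pm\lambda_i$, $1\le i\le\lfloor m/2\rfloor$, and add $0$ if $m$ is odd. For $1\le q\le p\le m/4$, form three clusters from the $p$ leftmost points, the $q$ rightmost points, and the rest. Their barycenters, from left to right, are

$$x_1=-\frac1{\sqrt p},\qquad x_2=\frac{\sqrt p-\sqrt q}{m-p-q},\qquad x_3=\frac1{\sqrt q}.$$

By (7), the number $1/(2\sqrt s)$ lies in $(\lambda_{s+1},\lambda_s)$, at distance at least $s^{-3/2}/16$ from both ends. So Corollary 1 applies whenever $|x_2|/2<p^{-3/2}/16$. Since $|x_2|/2\le(p-q)/(m\sqrt p)$, it suffices that $p-q<m/(16p)$.

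For each $p\in[\sqrt m,m/4]$ there are at least $m/(16p)$ such values of $q$. Summing over $p$ gives $\Lambda(m,1,3)\ge cm\log m$.

e) *Lower bound for general $k$.* Write $k$ as a sum of twos and at most one three. Divide $m$ into the same number of nearly equal parts and apply (3). $\square$

## 4 The Number of Local Solutions in Higher Dimensions

A set of $m$ points in $\mathbb R^n$ has $O(m^{nk})$ partitions induced by Voronoi diagrams of $k$ points [3].

A second standard bound is better for small $k$. The partition in Corollary 1 is determined by the signs of the expressions

$$2\langle a^i,x^j-x^l\rangle-\|x^j\|^2+\|x^l\|^2\qquad(j\ne l).$$

These are $O(m)$ linear forms in the $(n+1)(k-1)$ variables $x^j-x^k$ and $\|x^j\|^2-\|x^k\|^2$, $j<k$. Different partitions correspond to disjoint nonempty open cones. Each cone contains a region of the resulting central hyperplane arrangement, which has $O(m^{(n+1)(k-1)-1})$ regions. Together, the two bounds give

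$$\Lambda(m,n,k)\le C\,m^{\,n(k-1)+\min\{k-2,\ n\}}.\tag{8}$$

We now give two constructions that approach (8). Each consists of one data set and many partitions of it, indexed by *states*. An *anchor* is a data point that belongs to the same cluster in every state. For the anchors of a cluster we prescribe only their number and their barycenter. They are then chosen pairwise distinct and as close to that barycenter as needed. In both proofs, $\theta>0$ is a small constant and $C$ does not depend on $\theta$.

In the first construction, every two clusters exchange points. The pigeonhole step is in the spirit of Behrend's sphere argument [1].

**Theorem 3.** *If $n\ge6$, then $\Lambda(m,n,k)\ge c\,m^{(n-5)(k-1)}$.*

*Proof.* a) *The reference centroids.* Write $\mathbb R^n=\mathbb R^3\times\mathbb R^{n-3}$ and put $z^j=(j,j^2,j^3)$. We use a classical property of the moment curve: for $i<j$ there is $p^{ij}\in\mathbb R^3$ whose nearest points among $z^1,\dots,z^k$ are exactly $z^i$ and $z^j$. Indeed, the polynomial

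$$(u-i)^2(u-j)^2\big(u^2+2(i+j)u+1+3(i+j)^2-2ij\big)$$

equals $u^6+u^4$ plus terms of degree at most three. So it differs by a constant from $\|p^{ij}-(u,u^2,u^3)\|^2$ for a suitable $p^{ij}$. Its last factor is positive for $u>0$.

b) *The states.* Choose $s_j\in\{\lfloor m/k\rfloor,\lceil m/k\rceil\}$ with sum $m$. Put $W_{ij}=s_is_j/m$ and $t=\lfloor\theta m\rfloor$. A state is a vector $Y=(Y^1,\dots,Y^k)$ with $Y^j\in\{0,\dots,t\}^{n-3}$ and $Y^k=0$. Let $\bar Y=\frac1m\sum_js_jY^j$.

Let $e=(1,0,0)$, and let $e_1,\dots,e_{n-3}$ be the standard basis of $\mathbb R^{n-3}$. The number $\varepsilon>0$ will be chosen last, after $m$. For $i<j$, $1\le l\le n-3$ and $\tau\in\{-t+\frac12,\dots,t-\frac12\}$, put

$$v=\frac{\varepsilon W_{ij}}2\Big(\frac{\varepsilon\tau}{j-i}\,e,\ e_l\Big).$$

In the state $Y$, give $v$ to cluster $i$ and $-v$ to cluster $j$ if $\Delta:=Y^i_l-Y^j_l>\tau$. Otherwise do the reverse.

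We have $\sum_\tau\operatorname{sign}(\Delta-\tau)=2\Delta$ and $\sum_{i\ne j}W_{ij}(Y^j-Y^i)=s_j(Y^j-\bar Y)$. Hence the vectors given to cluster $j$ add up to

$$s_j\big(\varepsilon^2\xi_j(Y)e,\ \varepsilon(Y^j-\bar Y)\big).\tag{9}$$

Here the numbers $\xi_j(Y)$ do not depend on $\varepsilon$, and they satisfy $|\xi_j(Y)|\le Cm^2$ and $\sum_js_j\xi_j(Y)=0$.

Put $\varphi_j(Y)=\|Y^j-\bar Y\|^2\le Cm^2$. There are $(t+1)^{(n-3)(k-1)}$ states. By the pigeonhole principle, there is a set $\mathcal Y$ of at least $cm^{(n-5)(k-1)}$ states on which each of the $2(k-1)$ quantities $\xi_j$ and $\varphi_j-\varphi_k$, $j<k$, varies by at most $\theta m$. Then $\xi_k$ varies on $\mathcal Y$ by at most $C\theta m$.

c) *The data.* Fix $Y^*\in\mathcal Y$ and define

$$x^j(Y)=\big(z^j+\varepsilon^2(\xi_j(Y)-\xi_j(Y^*))e,\ \varepsilon(Y^j-\bar Y)\big).$$

Choose $q^{ij}=p^{ij}+O(\varepsilon^2)$ so that $(q^{ij},0)$ is equidistant from $x^i(Y^*)$ and $x^j(Y^*)$. For each vector $v$ above, take the two data points $(q^{ij},0)\pm v$ and assign them as $\pm v$ were assigned.

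In every state, each cluster receives $2t(n-3)(k-1)$ of these points. Complete cluster $j$ to size $s_j$ with anchors, so that its barycenter in the state $Y^*$ is $x^j(Y^*)$. By (9), its barycenter in any state $Y$ is then $x^j(Y)$. For small $\theta$ and $\varepsilon$, these anchors lie within $1/4$ of $(z^j,0)$, and all $m$ data points are distinct.

d) *Verification.* Let $Y\in\mathcal Y$ and $x=x(Y)$. For small $\varepsilon$, each anchor is strictly closest to its own centroid. By a), the point $a=(q^{ij},0)\pm v$ is strictly closer to $x^i$ and $x^j$ than to the other centroids. Moreover,

$$\|a-x^j\|^2-\|a-x^i\|^2=\varepsilon^2\big(\omega\pm W_{ij}(\Delta-\tau)\big)+O(\varepsilon^4).$$

Here $\omega$ is a linear combination, with bounded coefficients, of the changes in $\xi_i$, $\xi_j$ and $\varphi_j-\varphi_i$ between $Y^*$ and $Y$. So $|\omega|\le C\theta m$, whereas $W_{ij}|\Delta-\tau|\ge m/(8k^2)$.

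For small $\theta$ and then small $\varepsilon$, every point is therefore strictly closest to its assigned centroid. By Corollary 1, the vectors $x(Y)$, $Y\in\mathcal Y$, are strict local solutions. They are distinct up to permutations, because $x^j(Y)$ is near $(z^j,0)$ and $x^j(Y)-x^k(Y)$ determines $Y^j$. $\square$

In the second construction, all the clusters exchange points with one central cluster. It needs a geometric lemma.

**Definition 2.** A finite set $U\subset\mathbb R^n$ is *admissible* if for each $u\in U$ there is an orthonormal basis of $\mathbb R^n$ every vector $e$ of which satisfies $\langle e,u-u'\rangle>0$ for all $u'\in U\setminus\{u\}$.

Admissibility is preserved by translations, by dilations, and by passing to subsets. The next proof adapts Zakharov's doubling construction for acute sets [8].

**Lemma 2.** *The space $\mathbb R^n$ contains an admissible set with at least $2^{(n+1)/2}$ points.*

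*Proof.* Two points are admissible in $\mathbb R$, and the vertices of an equilateral triangle are admissible in $\mathbb R^2$. It suffices to double the size while raising the dimension by two.

Let $U\subset\mathbb R^n$ be admissible. Choose pairwise nonparallel unit vectors $v_u\in\mathbb R^2$, $u\in U$, and put $U'=\{(u,\pm\varepsilon v_u)\mid u\in U\}$. Fix $(u,\varepsilon v)\in U'$. Let $e_1,\dots,e_n$ be the basis attached to $u$, and let $w\in\mathbb R^2$ be a unit vector orthogonal to $v$. Consider the orthonormal basis

$$g=(0,v),\qquad g_0=\tfrac1{\sqrt2}(e_1,w),\qquad g_1=\tfrac1{\sqrt2}(e_1,-w),\qquad g_l=(e_l,0)\quad(2\le l\le n).$$

For small $\varepsilon$, it satisfies all the required inequalities, except that $g_0,\dots,g_n$ give equality against the point $(u,-\varepsilon v)$.

Rotate the basis slightly in the plane spanned by $g_0+\dots+g_n$ and $g$, moving the former towards the latter. Each $g_l$ acquires a positive component along $g$, so the equalities become strict inequalities. The other inequalities persist. $\square$

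**Theorem 4.** *Put $k_n=\lceil2^{(n+1)/2}\rceil+1$. Then $\Lambda(m,n,k)\ge c\,m^{\,n(k-2\lceil k/k_n\rceil)}$.*

*Proof.* By (3), it suffices to prove the bound $cm^{n(k-2)}$ for $k\le k_n$. This is trivial for $k\le2$, so let $3\le k\le k_n$.

Take an admissible set $\{u^1,\dots,u^{k-1}\}$ with barycenter $0$ and $\sum_j\|u^j\|^2=1/4$. Let $e^j_1,\dots,e^j_n$ be the basis attached to $u^j$. Averaging the inequalities in Definition 2 shows that $\gamma_{jl}:=\langle e^j_l,u^j\rangle>0$. Put $T_{jl}=\lfloor\gamma_{jl}^2m\rfloor$ and $t=\lfloor\theta m\rfloor$. A state is a family of integers $s_{jl}\in[T_{jl},T_{jl}+t]$, where $j<k$ and $l\le n$.

Take the *ray points* $\sqrt m\,\lambda_ie^j_l$, where $T_{jl}<i\le T_{jl}+t$. Assign such a point to cluster $j$ if $i\le s_{jl}$, and to cluster $k$ otherwise. For $j<k$, also give cluster $j$ a set of $\sum_lT_{jl}$ anchors with sum $\sum_l\sqrt{mT_{jl}}\,e^j_l$. By (7), its size, sum and barycenter are

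$$s_j=\sum_ls_{jl},\qquad S^j=\sum_l\sqrt{ms_{jl}}\;e^j_l,\qquad x^j=S^j/s_j.$$

In particular, $\|x^j\|^2=m/s_j$. The remaining data points, of which there are at least $m/2$, will be anchors of cluster $k$.

There are $(t+1)^{n(k-1)}$ states, and $\|\sum_{j<k}S^j\|\le Cm$. So there is a set $\mathcal S$ of at least $cm^{n(k-2)}$ states for which $\sum_{j<k}S^j$ lies in one cube of side $\theta$.

Choose the anchors of cluster $k$ so that its barycenter $x^k$ is $0$ in one state of $\mathcal S$. There are at most $C\theta m$ ray points, all of bounded norm, so these anchors can be taken within $C\theta$ of $0$. The sum of all the data does not depend on the state. Hence

$$\|x^k\|\le C\theta/m\quad\text{in every state of }\mathcal S.\tag{10}$$

For $j<k$, the centroid $x^j$ and its anchors lie within $C\theta$ of $z^j:=u^j/\|u^j\|^2$. The ray points in direction $e^j_l$ lie within $C\theta$ of $p=e^j_l/(2\gamma_{jl})$. For $h<k$,

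$$\|p\|^2-\|p-z^h\|^2=\frac{\langle e^j_l,u^h\rangle/\gamma_{jl}-1}{\|u^h\|^2},$$

which is zero for $h=j$ and negative otherwise. So, for small $\theta$, the data points are distinct, each anchor is strictly closest to its own centroid, and only $x^j$ or $x^k$ can be nearest to $a=\sqrt m\,\lambda_ie^j_l$.

Finally,

$$\|a\|^2-\|a-x^j\|^2=\frac m{s_j}\big(2\sqrt{s_{jl}}\,\lambda_i-1\big).$$

By (7), this is at least $1/(4m)$ if $i\le s_{jl}$, and at most $-1/(4m)$ otherwise. By (10), replacing $\|a\|^2$ with $\|a-x^k\|^2$ does not change the sign when $\theta$ is small. Corollary 1 shows that the states of $\mathcal S$ give strict local solutions, and their partitions are distinct. $\square$

Combining (8) with Theorems 3 and 4, we get the following estimate.

**Corollary 2.** *If $2\le k\le k_n$, then*

$$c\,m^{\,n(k-1)-\min\{5(k-1),\ n\}}\ \le\ \Lambda(m,n,k)\ \le\ C\,m^{\,n(k-1)+\min\{k-2,\ n\}}.$$

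**Remark 2.** We have not determined the exact exponent of $m$ for $n\ge2$, nor the exact power of $\log m$ for $n=1$ and odd $k\ge5$.

## 5 Stability Properties

Let $F_1(a)$ be the set of all the local solutions of (1) for the data $a=(a^1,\dots,a^m)$, and let $\bar x\in F_1(\bar a)$. The map $F_1$ has the *Aubin property* at $(\bar a,\bar x)$ with constant $L$ if, for all $a,\tilde a$ near $\bar a$ and all $x\in F_1(a)$ near $\bar x$, there is $\tilde x\in F_1(\tilde a)$ with

$$\|x-\tilde x\|_\infty\le L\|a-\tilde a\|_\infty .$$

**Theorem 5** (Criterion for the Aubin property). *The map $F_1$ has the Aubin property at $(\bar a,\bar x)$ if and only if no point of $\mathbb R^n$ occurs at least twice among the $\bar x^j$ and at least three times among the $\bar a^i$. In that case one can take $L=4$. If the $\bar a^i$ are pairwise distinct, or the $\bar x^j$ are pairwise distinct, one can take $L=1$.*

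*Proof.* By (T), all the nearest centroids of a data point occupy the same position. For each position $z$ of an attractive component, form the *block* consisting of the $r$ centroids located at $z$ and the $s$ data points that they attract. If $r\ge2$, these data points all equal $z$.

For $(a,x)$ near $(\bar a,\bar x)$, the nearest centroids of each data point stay in its block. Thus $mf$ is a sum of independent sum-of-squares objectives, one for each block, and it does not depend on the nonattractive components. Locally, $F_1$ is the product of the local solution maps of the blocks and of unconstrained factors. So it suffices to treat one block. Put $\delta=\|a-\tilde a\|_\infty$ and assume $\delta>0$.

*Case 1: $r=1$.* The only local solution is the barycenter, which moves by at most $\delta$.

*Case 2: $r\ge2$ and $s=1$.* Translate all the centroids together with the data point. This preserves local optimality and moves each centroid by at most $\delta$.

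Under either distinctness assumption, only these two cases occur. This proves the last assertion.

*Case 3: $r\ge2$ and $s=2$.* Write the two data systems as $p\pm v$ and $\tilde p\pm\tilde v$, so that $\|p-\tilde p\|\le\delta$ and $\|v-\tilde v\|\le\delta$. Let $x$ be a local solution for the first system. If $v\ne0$ and both points $p\pm v$ are components of $x$, move two such components to $\tilde p\pm\tilde v$. The result has objective value $0$, so it is a local solution.

Otherwise, by Theorem 1, one component equals $p$ and attracts both data points. Every other component has the form $p+\rho e$ with $\|e\|=1$ and $\rho\ge2|\langle e,v\rangle|$. Here $\rho=0$ is possible only if $v=0$, by (T).

Replace these components by $\tilde p$ and $\tilde p+(\rho+3\delta)e$, respectively. Since $\rho+3\delta>2|\langle e,\tilde v\rangle|$, the point $\tilde p$ is the unique nearest centroid of both new data points. By Theorem 1, we obtain a local solution. Each component has moved by at most $4\delta$.

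*Case 4: $r\ge2$ and $s\ge3$.* We show that the Aubin property fails. Assume $z=0$, and fix a nonzero vector $w$ as short as we please. For $0\le\eta<1/2$, put

$$a(\eta)=\big(0,\dots,0,\ w,\ (3-2\eta)w\big),\qquad x(\eta)=\big(0,\ (2-\eta)w,\ -10w,\dots,-10w\big).$$

By Theorem 1, $x(\eta)\in F_1(a(\eta))$ for $\eta>0$. The Aubin property would provide $\tilde x(\eta)\in F_1(a(0))$ with $\tilde x(\eta)\to x(0)$ as $\eta\downarrow0$.

For small $\eta$, the first two components of $\tilde x(\eta)$ are attractive. By (B), they belong to the finite set of barycenters of subsystems of $a(0)$. So they equal $0$ and $2w$ for all sufficiently small $\eta$. The data point $w$ then has two nearest centroids at a positive distance, which contradicts (T). $\square$
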